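\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\viol}{viol}

\begin{document}
\title{Cost-Independent LPs of Size $n^{\Theta(k/\epsilon)}$ for Multidimensional Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pritchard showed that packing and covering integer programs with $k$ constraints have LP relaxations of size $n^{O(k/\epsilon)}$ and integrality gap $1+\epsilon$. His LPs depend on the cost function. He removed this dependence for packing, at size $n^{O(k^2/\epsilon)}$, and left the covering case open. For every fixed $k$ and $\epsilon$ we construct cost-independent LPs of size $n^{O(k/\epsilon)}$ for both packing and covering, with arbitrary upper bounds on the variables. We also prove that the exponent is optimal up to an absolute constant factor, for every $k\ge2$ and all small $\epsilon$, even among semidefinite relaxations.
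\end{abstract}

\section{Introduction}
An instance of the \emph{$k$-dimensional knapsack problem} has $n\ge 2$ items and $k$ resources. Item $i$ has value $c_i\ge0$ and comes in $d_i$ copies. Each copy uses $A_{ji}$ of the $b_j$ available units of resource $j$. This gives the \emph{packing} problem
\[\max\{cx \mid x\in\Z^n,\ 0\le x\le d,\ Ax\le b\}.\]
If $b$ is instead a demand to be met as cheaply as possible, we get the \emph{covering} problem
\[\min\{cx \mid x\in\Z^n,\ 0\le x\le d,\ Ax\ge b\}.\]
The data $A,b,d$ are non-negative integers, and $d_i=\infty$ is allowed. The \emph{0-1 case} is $d=\vo$. We write $A_j$ for row $j$ of $A$, $a_i$ for column $i$, and $\OPT(c)$ for the optimal value.

An \emph{extended LP relaxation} is a linear system, possibly with additional variables, whose projection $\LL\subseteq\R^n$ has exactly the feasible solutions as its integer points. Its \emph{size} is the number of variables and constraints, and $\OPT(\LL,c)$ is the optimum of $c$ over $\LL$.

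For fixed $k$ and $\epsilon$, Pritchard~\cite[Theorem 1]{Pri10} gave relaxations of size $n^{O(k/\epsilon)}$ with integrality gap $1+\epsilon$ for both problems. Each is built for one cost vector $c$, so it need not approximate the integer hull. For packing he also gave one relaxation that serves all $c$, of size $n^{O(k^2/\epsilon)}$~\cite[Theorem 2]{Pri10}. For covering he asked whether such a relaxation of polynomial size exists.

Our main result is that in both cases the dependence on $c$ can be removed while keeping the size $n^{O(k/\epsilon)}$. All constants hidden by $O(\cdot)$ in this paper are absolute.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and a rational $\epsilon\in(0,1)$. From $(A,b,d)$ alone, one can construct in polynomial time an extended LP relaxation $\LL$ with the following properties.
\begin{enumerate}
\item[(a)] For packing, $\LL$ has size $O\bigl((n+k)(n+1)^{k/\epsilon+2k}\bigr)$, and $\OPT(c)\ge(1-\epsilon)\OPT(\LL,c)$ for all $c\ge0$.
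\item[(b)] For covering, $\LL$ has size $(2k/\epsilon)^{O(k^2/\epsilon)}\,n^{O(k/\epsilon)}$, and $\OPT(c)\le(1+\epsilon)\OPT(\LL,c)$ for all $c\ge0$.
\end{enumerate}
\end{theorem}

Part (a) lowers the exponent from quadratic to linear in $k$. Part (b) answers Pritchard's question for every $k$. Neither size bound depends on the magnitudes of $A$, $b$ or $d$. Our second result shows that $k/\epsilon$ is the right order for the exponent, in the two parameters jointly.

\begin{theorem}\label{thm:lower}
There are absolute constants $\gamma,\epsilon_0>0$ such that the following holds. For every $k\ge2$, every $\epsilon\in(0,\epsilon_0]$ and every $n\ge n_0(k,\epsilon)$, there are a 0-1 packing instance and a 0-1 covering instance for which any extended LP relaxation with the approximation guarantee of Theorem~\ref{thm:main} has at least $n^{\gamma k/\epsilon}$ inequalities. The same bound holds for the matrix order of any semidefinite relaxation with that guarantee.
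\end{theorem}

\subsection{Related Work}
Approximation schemes for fixed $k$ go back to Chandra et al.~\cite{CHW76} and Frieze \& Clarke~\cite{FC84}; see Bringmann et al.~\cite{BKW26} for a recent faster one. Doron-Arad et al.~\cite{DKM24} prove conditional lower bounds on the running time by embedding a constraint satisfaction problem into few knapsack dimensions. We use an embedding of the same kind, and obtain an unconditional size bound from the theorem of Lee, Raghavendra \& Steurer~\cite{LRS15}.

Most work on formulations concerns $k=1$. Bienstock~\cite{Bie08} gave a cost-independent LP with gap $1+\epsilon$ for packing, and Bienstock \& McClosky~\cite{BM12} gave a cost-dependent one for covering. For packing, additional variables are necessary~\cite{FS15}, and exact formulations can require size $2^{\Omega(n)}$~\cite{PP26}. For packing problems with many constraints, Eisenbrand et al.~\cite{EFRW26} approximate Gomory closures of fixed rank by compact LPs.

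For covering with $k=1$, the knapsack-cover inequalities of Carr et al.~\cite{CFLP00} form a cost-independent LP of exponential size with gap 2. The best published compact substitute that we know of is due to Bazzi et al.~\cite{BFHS18}, with gap $2+\epsilon$ and size $(1/\epsilon)^{O(1)}n^{O(\log n)}$. It uses the monotone circuits of depth $O(\log^2 n)$ for weighted threshold functions found by Beimel \& Weinreb~\cite{BW06}. We take the idea of using such circuits from~\cite{BFHS18}. The idea of substituting polytopes into a formula, and of repeating this to fix one variable after another, comes from Fiorini, Huynh \& Weltge~\cite{FHW21}.

\subsection{Overview}
For packing we follow the plan of \cite{Bie08,Pri10}: guess the large items, round the rest, and merge the guesses by disjunctive programming. The difference is that one vector of resource prices decides which items are large for all $k$ rows together. The rounding error is then independent of $k$ (Sections~\ref{sec:round} and~\ref{sec:disj}).

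For covering, the LP uncovers the expensive items of a solution one at a time, in $O(k/\epsilon)$ rounds. In each round, either a Lagrangian bound proves that the solution costs nearly $\OPT(c)$, or a threshold function reveals another expensive item. Enumerating $k$ multipliers afresh in every round would give size $n^{O(k^2/\epsilon)}$. We show that their orders of magnitude have to be enumerated only once. Section~\ref{sec:thr} supplies the formulas for threshold functions that we need, and Section~\ref{sec:cover} gives the construction. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Rounding and Filtering by Prices}\label{sec:round}
This section treats packing. An item with $a_i=0$ does not interact with the others and can be set aside, so we assume that there is none. We start with a standard form of the rounding argument of Beck \& Fiala~\cite{BF81}.

\begin{lemma}\label{lem:bf}
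Let $\hat A$ be a non-negative matrix whose column sums are at most 1, and let $x,c\in\R^n$. There is an integral $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$, $cz\ge cx$ and $\hat Az\le\hat Ax+\vo$.
\end{lemma}
\begin{proof}
Start from $z=x$. Let $I$ be the set of fractional coordinates of $z$, and call row $j$ active if $\sum_{i\in I}\hat A_{ji}>1$. While $I\ne\emptyset$, fewer than $|I|$ rows are active, so some non-zero vector supported on $I$ is orthogonal to all of them. Move $z$ along it, in a direction that does not decrease $cz$, until another coordinate becomes integral. A row keeps its value while it is active, and changes by at most 1 in total afterwards.
\end{proof}

Let $t_0$ be the largest non-positive integer with $(1+\epsilon)^{t_0}\lVert b\rVert_\infty\le1$. A \emph{price vector} is a vector $u\in\R^k$ whose entries have the form $(1+\epsilon)^t$ for integers $t_0\le t\le1$. Given $u$, call item $i$ \emph{large} if $ua_i>1$, and call row $j$ \emph{open} if $u_j\le1$. If row $j$ is not open, then every item with $A_{ji}>0$ is large. Define
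\[\hat A_{ji}=\frac{u_jA_{ji}}{\max\{1,ua_i\}}.\]
The column sums of $\hat A$ are at most 1, and they equal 1 for large items. The vector $u_jA_j-\hat A_j$ is non-negative and supported on the large items.

A \emph{guess} for $u$ is an integral vector $g$, supported on the large items, with $0\le g\le d$, $Ag\le b$, $\lVert g\rVert_1\le k/\epsilon+k$, and
\begin{equation}\label{eq:guess}
B_j:=\hat A_jg+u_j(b_j-A_jg)\ge1/\epsilon\qquad\text{for every open row }j.
\end{equation}
Its \emph{residual polytope} is
\[\K(u,g)=\{x\in\R^n\mid 0\le x\le d,\ Ax\le b,\ x_i=g_i\text{ for all large }i\}.\]
Every $x$ with $Ax\le b$ that agrees with $g$ on the large items satisfies
\begin{equation}\label{eq:load}
\hat A_jx=\hat A_jg+u_jA_j(x-g)\le B_j.
\end{equation}

\begin{lemma}\label{lem:prices}
Every feasible integral solution $x$ lies in some residual polytope.
\end{lemma}
\begin{proof}
Call $\hat A_jx$ the load of row $j$. Start with all prices equal to $(1+\epsilon)^{t_0}$, so that all loads are at most 1. While some open row $j$ has load less than $1/\epsilon$, multiply $u_j$ by $1+\epsilon$. This multiplies the load of row $j$ by at most $1+\epsilon$, and it increases no other load. Hence no load ever exceeds $1/\epsilon+1$. The process ends, and then every open row has load at least $1/\epsilon$.

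Let $g$ be the restriction of $x$ to the items that are large at the end. Then $\lVert g\rVert_1$ is at most the sum of the loads, which is at most $k/\epsilon+k$. Condition \eqref{eq:guess} follows from \eqref{eq:load}.
\end{proof}

\begin{lemma}\label{lem:round}
For every $x\in\K(u,g)$ and every $c$, some feasible integral solution $z$ has $cz\ge(1-\epsilon)cx$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:bf} to $(1-\epsilon)x$. The resulting $z$ satisfies $0\le z\le d$, and $z_i\le g_i$ for large $i$. A row that is not open involves only large items, so $A_jz\le A_jg\le b_j$. For an open row, \eqref{eq:guess} and \eqref{eq:load} give $\hat A_jz\le(1-\epsilon)B_j+1\le B_j$. Therefore
\[u_jA_jz=\hat A_jz+(u_jA_j-\hat A_j)z\le B_j+(u_jA_j-\hat A_j)g=u_jb_j.\qedhere\]
\end{proof}

\section{Disjunctive Programming}\label{sec:disj}
Suppose that $t$ polytopes in $\R^n$ have extended formulations of total size $s$. Then their intersection has one of size at most $s$. By a theorem of Balas~\cite{Bal79}, the convex hull of their union has one of size $s+O(t+n)$. Both can be written down in polynomial time, after discarding empty members of the union.

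\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\LL$ be the convex hull of all residual polytopes. It satisfies $0\le x\le d$ and $Ax\le b$, so it is a relaxation by Lemma~\ref{lem:prices}. The maximum of $c$ over $\LL$ is attained in a residual polytope, so Lemma~\ref{lem:round} gives the guarantee.

The polytope $\K(u,g)$ depends only on $g$ and on the set of large items. That set is unchanged when $u$ is scaled down slightly, so it is determined by an open cell of the arrangement of the hyperplanes $\{u\in\R^k\mid ua_i=1\}$. There are at most $(n+1)^k$ cells and at most $(n+1)^{k/\epsilon+k}$ vectors $g$. Each residual polytope has size $O(n+k)$, so listing each one once gives the size bound. For fixed $k$ and $\epsilon$ the number of price vectors is polynomial in the input length, so the list can be computed in polynomial time.
\end{proof}

For covering we nest unions and intersections, as in~\cite{FHW21}. Let $\phi$ be a monotone formula in variables $(x_i)_{i\in I}$, where $I\subseteq[n]=\{1,\dots,n\}$, and let $R_i\subseteq[0,1]^n$ be polytopes. Define the polytope $\phi(R)$ by replacing each leaf $x_i$ with $R_i$, each AND with intersection, and each OR with the convex hull of the union. The constants true and false become $[0,1]^n$ and $\emptyset$. If $\phi$ has $\ell$ leaves and each $R_i$ has size at most $s$, then $\phi(R)$ has size $O(\ell(s+n))$.

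\begin{lemma}\label{lem:subst}
Let $x,y\in\{0,1\}^n$.
\begin{enumerate}
\item[(i)] If $\phi$ is true at $x$, and $x\in R_i$ for every $i\in I$ with $x_i=1$, then $x\in\phi(R)$.
\item[(ii)] If $\phi$ is false at $y$, then any linear inequality that is valid for all $R_i$ with $i\in I$ and $y_i=0$ is valid for $\phi(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims hold at leaves, and they follow in general by induction. For (i), a true AND has only true children and a true OR has at least one. For (ii), a false OR has only false children and a false AND has at least one.
\end{proof}

\section{Formulas for Threshold Functions}\label{sec:thr}
We will apply Lemma~\ref{lem:subst} to weighted threshold functions. The circuits of \cite{BW06} give formulas of size $n^{O(\log n)}$, which is too large here, so we prove the following auxiliary result. Later sections use only its statement and Fact~\ref{fact:ft}.

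\begin{prop}\label{prop:thr}
Given $w\in\Q^n_{\ge0}$ and $\theta\in\Q$, one can construct in polynomial time a monotone formula of size $n^{O(1)}$ that is true at $x\in\{0,1\}^n$ exactly when $wx>\theta$.
\end{prop}

For integer weights of size $n^{O(1)}$ this follows from the sorting networks of logarithmic depth of Ajtai, Koml\'os \& Szemer\'edi~\cite{AKS83}, by repeating inputs. Call a function \emph{simple} if it is given by a circuit of depth at most two, made of $n^{O(1)}$ threshold gates with non-negative integer weights of size $n^{O(1)}$. By composition, simple functions have monotone formulas of size $n^{O(1)}$. We also use two results of Frank \& Tardos.

\begin{fact}[\cite{FT87}]\label{fact:ft}
Given $\alpha\in\Q^M$ and an integer $K\ge2$, one can compute the following in polynomial time.
\begin{enumerate}
\item[(i)] An integral $\bar\alpha$ with $\lVert\bar\alpha\rVert_\infty\le2^{O(M^3)}K^{O(M^2)}$, such that $\alpha z$ and $\bar\alpha z$ have the same sign for all integral $z$ with $\lVert z\rVert_1<K$.
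\item[(ii)] A decomposition $\alpha=\sum_{l=1}^r\mu_lv_l$ with $r\le M$, $\mu_l>0$ and non-zero integral vectors $v_l$, such that $\lVert v_l\rVert_\infty\le2^{O(M^2)}K^M$ for all $l$, and $K\mu_l\lVert v_l\rVert_\infty\le\mu_{l-1}$ for $l\ge2$.
\end{enumerate}
\end{fact}

Constant functions need no work. By part (i), we may thus assume that the function is $wx\ge T$, where $T$ and the $w_i$ are non-negative integers with $m=O(n^3)$ bits. Number the bits from the most significant one. Let $t_s$ be bit $s$ of $T$, and let $\beta_s\in\{0,\dots,n\}$ count the items with $x_i=1$ whose weight has bit $s$ set. Put $u_0=0$, and let $u_s$ be the point of $[-n,1]$ nearest to $2u_{s-1}+\beta_s-t_s$.

Without the clipping, this recursion would end at $wx-T$. With or without it, a value that is at least 1 stays at least 1, and a value that is at most $-n$ stays at most $-n$. So $wx\ge T$ if and only if $u_m\ge0$. Call any $\beta\in\{0,\dots,n\}^m$ \emph{accepted} if $u_m\ge0$, and \emph{rejected} otherwise.

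Following Karchmer \& Wigderson~\cite{KW90}, we build the formula from a communication protocol. Alice holds an accepted $\beta$ with sequence $u$, and Bob holds a rejected $\beta'$ with sequence $u'$. Her sequence never reaches $-n$ and his never reaches 1, so
\begin{equation}\label{eq:carry}
u_s\le2u_{s-1}+\beta_s-t_s,\qquad u'_s\ge2u'_{s-1}+\beta'_s-t_s.
\end{equation}
They want to agree on a \emph{separator}: a condition that holds for $\beta$, fails for $\beta'$, and is simple as a function of $x$. For $0\le s\le m$ define
\[e_s=u_s-u'_s,\qquad E_s=\sum_{r\le s}e_r,\qquad F_s=\sum_{r\le s}E_r.\]
Then $E_0=F_0=0$ and $e_m\ge1$. Each of these numbers is Alice's \emph{share}, computed from $u$, minus Bob's share, computed in the same way from $u'$. If $e\ge0$, then all $s<s'$ satisfy
\begin{equation}\label{eq:convex}
E_s\le E_{s'},\qquad (s'-s)E_s\le F_{s'}-F_s\le(s'-s)E_{s'}.
\end{equation}
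Indeed, each of these three inequalities has the form $\sum_{r=1}^m\mu_re_r\ge0$ with $\mu_r\in\{0,\dots,m\}$.

\begin{lemma}\label{lem:sep}
Suppose that the players have announced their shares of $E_s$ and $F_s$ for all $s$ in a set $\Sigma$. These numbers determine a separator in each of the following cases:
\begin{enumerate}
\item[(I)] $F_s>2F_{s-1}$ for some $s$ with $s-1,s\in\Sigma$;
\item[(II)] \eqref{eq:convex} fails for some $s<s'$ in $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (I), Alice's share of $F_s-2F_{s-1}$ is $\kappa=\sum_{r=1}^s(s-r+1)(u_r-2u_{r-1})$, and Bob's share is smaller. By \eqref{eq:carry}, the condition $\sum_{r=1}^s(s-r+1)(\beta_r-t_r)\ge\kappa$ is a separator.

In case (II), the players know some $\mu\in\{0,\dots,m\}^m$ with $\mu u<\mu u'$, and they know $\mu u$. For $1\le s\le m$ put $r=\min\{m,s+\lceil\log_2(2n)\rceil\}$ and
\[\omega_s(\beta)=\sum_{i=s+1}^{r}2^{s-i}(\beta_i-t_i),\qquad h_s(\beta)=\lfloor\omega_s(\beta)+1/2\rfloor.\]
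Iterating \eqref{eq:carry} gives $\omega_s(\beta)\ge-u_s+2^{s-r}u_r\ge-u_s-1/2$. The last step uses $u_m\ge0$ if $r=m$, and $u_r\ge-n$ otherwise. Likewise $\omega_s(\beta')\le-u'_s+2^{s-r}u'_r\le-u'_s$. Hence $h_s(\beta)\ge-u_s$ and $h_s(\beta')\le-u'_s$. The condition $\sum_s\mu_sh_s\ge-\mu u$ therefore holds for $\beta$ and fails for $\beta'$. It is simple, because $h_s+1$ is the number of integers $g\in[0,n]$ with $\omega_s\ge g-1/2$, and $2^{r-s}\omega_s$ has non-negative integer coefficients of size $O(n)$ as an affine function of $x$.
\end{proof}

If $e\ge0$, then $F$ is convex, and case (I) occurs where $F$ first becomes positive. The players look for this position by Newton's method, keeping only the orders of magnitude of the value and the slope. As in Radzik's analysis of the discrete Newton method~\cite{Rad98}, one of the two halves every few steps. At the end they check whether they were right to assume convexity.

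\begin{lemma}\label{lem:protocol}
There is a deterministic protocol that reaches case (I) or (II) after $O(\log n)$ bits. Each bit depends only on the earlier bits and on the sender's shares of $E_s$ and $F_s$, for one position $s$ determined by the earlier bits.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(m^2(n+1))\rceil$, so that $|E_s|,|F_s|\le2^J$ for all $s$. Let $D=X-Y$ be a number with shares $X$ and $Y$. We say that $D$ \emph{passes at level} $j\in\Z$ if $\lfloor X/2^j\rfloor-\lfloor Y/2^j\rfloor$ is congruent to $-1$, $0$ or $1$ modulo 8. This can be tested with six bits. The difference of the floors is at distance less than 1 from $D/2^j$, so
\begin{equation}\label{eq:test}
\text{$D$ fails}\ \Rightarrow\ |D|>2^j,\qquad\quad
\text{$D$ passes}\ \Rightarrow\ |D|<2\cdot2^j\ \text{ or }\ |D|>6\cdot2^j.
\end{equation}

\emph{Descent.} Start with $s=m$ and $j=h=J$, and repeat the following step.
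\begin{itemize}
\item If $F_s$ passes at level $j$, decrease $j$ by one.
\item Otherwise, if $E_s$ passes at level $h$, decrease $h$ by one.
\item Otherwise \emph{move}: replace $s$ by $\max\{0,s-\Delta\}$, where $\Delta=\max\{1,2^{j-h-2}\}$.
\end{itemize}
Stop when $j=-2$, when $h=-2$, or after 17 consecutive moves. This takes $O(J)$ steps.

\emph{Audits.} Consider any state $(s,j,h)$ of the descent. We claim that with $O(J)$ more bits the players can name positions $p\le p'$ such that
\begin{equation}\label{eq:audit}
|F_p|\le|F_{p'}|\quad\Longrightarrow\quad|F_s|<2^{j+2}.
\end{equation}
This is trivial if $j=J$. Otherwise, for $j<i\le J$, let $s_i$ be the position at which $F$ passed at level $i$ during the descent. Then $s\le s_{j+1}\le\dots\le s_J$. Place a marker on $s_{j+1}$. For $i=j+2,\dots,J$ in turn, test $F$ at the marked position at level $i$, and move the marker to $s_i$ if the test fails. After step $i$, the marked value passes at level $i$.

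Let $i$ be the last step at which the marker moved, with $i=j+1$ if it never did. Then $F_{s_i}$ passes at all levels $i,\dots,J$. Downward induction from level $J$, using \eqref{eq:test}, gives $|F_{s_i}|<2^{i+1}$. If the marker never moved, take $(p,p')=(s,s_{j+1})$. Otherwise let $p$ be the position it left at step $i$, and let $p'=s_i$. Since $F_p$ passes at level $i-1$ and fails at level $i$, \eqref{eq:test} gives $|F_p|>6\cdot2^{i-1}>|F_{p'}|$. So \eqref{eq:audit} holds vacuously, and the claim is proved. The same procedure applies to $E$, with $h$ in place of $j$.

\emph{Final check.} The players audit $E$ and $F$ at the final state, and at the states from which the last 17 moves were made (all moves, if there were fewer). Let $\Sigma$ consist of $0$, $m-1$, $m$, the positions of these states, and the positions named by the audits. Then $|\Sigma|=O(1)$, and the players announce their shares on $\Sigma$. In total they have sent $O(J)=O(\log n)$ bits.

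Suppose that case (II) does not occur. By \eqref{eq:convex}, $E$ and $F$ are non-negative and non-decreasing on $\Sigma$. So every audited state satisfies $F_s<2^{j+2}$ and $E_s<2^{h+2}$. Also $F_m=F_{m-1}+E_{m-1}+e_m>0$.

Suppose that the descent ended with 17 consecutive moves, the first from $s'$ and the last from $s$. No test fails at position 0, so $s>0$ and $s'-s=16\Delta$. Since $E_s$ failed at level $h$,
\[F_{s'}\ge F_{s'}-F_s\ge16\Delta E_s>16\cdot2^{j-h-2}\cdot2^h=2^{j+2},\]
a contradiction.

Hence the descent ended with $j=-2$ or $h=-2$. At the final position $s$, integrality gives $F_s=0$ or $E_s=0$. Since $F_s\le sE_s$, we have $F_s=0$ in both cases. In particular $s\ne m$, so there was a last move. Let $(s',j',h')$ be the state from which it was made. Then
\[2^{j'}<F_{s'}=F_{s'}-F_s\le(s'-s)E_{s'}<(s'-s)2^{h'+2}.\]
So this move was longer than $2^{j'-h'-2}$, which forces $s'=s+1$. Now $F_{s+1}>0=2F_s$, which is case (I).
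\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
The protocol tree has $n^{O(1)}$ nodes. Delete those that no pair $(\beta,\beta')$ reaches. Put an OR at each node where Alice speaks, an AND at each node where Bob speaks, and a formula for the separator at each leaf. The pairs reaching a node form a product set. By induction from the leaves, the formula at the node is true on the first factor of this set and false on the second. So the root computes the threshold function.

It remains to decide in polynomial time whether a node is reached. For each player, we ask whether some input is consistent with the bits that this player has sent. By the last sentence of Lemma~\ref{lem:protocol}, this is a reachability problem in a layered graph. A state in layer $s$ consists of $u_s$ and the player's shares of $E_s$ and $F_s$, so there are $n^{O(1)}$ states.
\end{proof}

\section{Removing the Dependence on $c$ for Covering Problems}\label{sec:cover}
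We assume that the instance is feasible, which is easy to test. We treat the 0-1 case first, and then reduce general upper bounds to it.

\subsection{The 0-1 Case}
Apply Fact~\ref{fact:ft}(i) to each $(A_j,b_j)$, so that all entries have $O(n^3)$ bits. Then replace $(A,b)$ by $(2A,2b-\vo)$. The feasible 0-1 points are unchanged, and now $A_jy\ne b_j$ for every integral $y$. Put
\[q=\lceil16k/\epsilon\rceil,\qquad\delta=\epsilon/4.\]
For a positive integral vector $p\in\Z^k$, define the set of multipliers
\[\Lambda(p)=\{\lambda\in\R^k\mid\text{each $\lambda_jp_j$ is an integer power of $1+\delta$ in $[1,n]$}\}.\]
It has only $O(\epsilon^{-1}\log n)^k$ elements. Let $\Pi$ be the set of vectors in $\Z^k$ whose entries are powers of two between 1 and $\max_j(A_j\vo-b_j)$. It has $n^{O(k)}$ elements.

For $G\subseteq[n]$, let $C_G$ be the face of $[0,1]^n$ on which $x_i=1$ for all $i\in G$. For $w\ge0$, take the formula of Proposition~\ref{prop:thr} for $wx>\theta$, set the variables in $G$ to true, and substitute a polytope $R_i$ for each variable $i\notin G$. We denote the result by $[wx>\theta]_G(R_i)$. We write $G+i$ for $G\cup\{i\}$.

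We define polytopes $Q(G,p)$ and $P(G)$ by downward recursion on $|G|$. If $|G|=q$, both are $C_G$. Let $|G|<q$. For a multiplier $\lambda$, define $v^\lambda\in\R^n$ by $v^\lambda_i=\min\{\lambda a_i,1\}$; this truncation is in the spirit of the knapsack-cover inequalities~\cite{CFLP00}. For an integer $\tau$, put
\[D(G,p,\lambda,\tau)=\conv\Bigl(\{x\in C_G\mid v^\lambda x\ge\tau\}\ \cup\ \bigl[(\lambda A-v^\lambda)x>\lambda b-\tau\bigr]_G\bigl(Q(G+i,\,p+a_i)\bigr)\Bigr).\]
Then define
\begin{align*}
Q(G,p)&=\bigcap_{\lambda\in\Lambda(p)}\ \bigcap_{\tau=-2kn}^{n}D(G,p,\lambda,\tau),\\
P(G)&=\bigcap_{j=1}^k[A_jx>b_j]_G\bigl(P(G+i)\bigr)\ \cap\ \bigcap_{p\in\Pi}Q(G,p).
\end{align*}
Our relaxation is $P(\emptyset)$ together with the original constraints. The construction does not involve $c$.

\begin{lemma}\label{lem:contain}
The polytope $P(\emptyset)$ contains every feasible 0-1 point. It has an extended formulation of size $(2k/\epsilon)^{O(k^2/\epsilon)}n^{O(k/\epsilon)}$, which can be constructed in polynomial time for fixed $k$ and $\epsilon$.
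\end{lemma}
\begin{proof}
We show by downward induction that every feasible 0-1 point $x\in C_G$ lies in $P(G)$ and in every $Q(G,p)$. This is clear if $|G|=q$. Since $\lambda Ax\ge\lambda b$, we have either $v^\lambda x\ge\tau$ or $(\lambda A-v^\lambda)x>\lambda b-\tau$. In both cases $x\in D(G,p,\lambda,\tau)$, in the second by Lemma~\ref{lem:subst}(i). Thus $x\in Q(G,p)$. Since $A_jx>b_j$ for all $j$, the same lemma gives $x\in P(G)$.

The recursion has depth at most $q$, and each level multiplies the size by at most $kn^{O(1)}\cdot O(\epsilon^{-1}\log n)^k$. The factor $|\Pi|$ appears only once on each branch, when we pass from $P$ to $Q$. So the size is at most
\[(kn)^{O(q)}\cdot O(\epsilon^{-1}\log n)^{kq}.\]
The stated bound follows from $(\ln n)^{kq}\le(kq)!\,n$. All coefficients have polynomial length, and the formulas are constructed by Proposition~\ref{prop:thr}.
\end{proof}

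Now fix $c\ge0$. There is nothing to prove if $\OPT(c)=0$, so scale $c$ to make $\OPT(c)=q$. Let $H=\{i\mid c_i>1\}$ be the set of \emph{expensive} items, and let $S=[n]\setminus H$. We write $c(G)=\sum_{i\in G}c_i$, and $\vo_G$ for the indicator vector of $G$. For $G\subseteq H$, define
\[y^G=\vo_{S\cup G},\qquad\sigma^G=Ay^G-b.\]
The next lemma shows that good Lagrange multipliers lie in $\Lambda(p)$ whenever $p$ estimates the surplus $\sigma^G$. Such an estimate can be maintained without knowing $c$, because $\sigma^{G+i}=\sigma^G+a_i$ for $i\in H\setminus G$.

\begin{lemma}\label{lem:dual}
Let $G\subseteq H$, and let $p$ be a positive integral vector with $p\le\sigma^G\le2p$. Then some $\lambda\in\Lambda(p)$ satisfies
\[c(G)+\sum_{i\in S}\min\{\lambda a_i,c_i\}-\lambda\sigma^G\ \ge\ \frac q{1+\delta}-3k.\]
\end{lemma}
\begin{proof}
Consider the residual LP
\[V=\min\{cz\mid 0\le z\le\vo_S,\ Az\ge b-A\vo_G\},\]
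which is feasible because $\sigma^G\ge0$. An optimal extreme point $z^*$ has at most $k$ fractional coordinates. Rounding them up costs at most $k$, so $c(G)+V\ge q-k$. The Lagrangian of this LP is
\[f(\lambda)=\min_{0\le z\le\vo_S}\bigl(cz+\lambda(b-A\vo_G-Az)\bigr)=\sum_{i\in S}\min\{\lambda a_i,c_i\}-\lambda\sigma^G.\]
Let $\lambda^*\ge0$ be an optimal multiplier, so that $f(\lambda^*)=V\ge0$. Then $\lambda^*_jp_j\le\lambda^*\sigma^G\le c(S)\le n$ for each $j$.

Obtain $\lambda'$ from $\lambda^*$ by rounding each positive $\lambda^*_jp_j$ down to an integer power of $1+\delta$, and keeping the zero entries. Put $Z=\{i\in S\mid\lambda'a_i>c_i\}$ and $\rho=b-A\vo_{G\cup Z}$. Since $\lambda'\le\lambda^*$, complementary slackness gives $z^*\ge\vo_Z$. It also shows that row $j$ is tight at $z^*$ whenever $\lambda^*_j>0$, so $\rho_j\ge0$ for these rows. The minimum defining $f(\lambda')$ is attained at $\vo_Z$. Therefore
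\[f(\lambda')=c(Z)+\lambda'\rho\ge\frac{c(Z)+\lambda^*\rho}{1+\delta}\ge\frac{f(\lambda^*)}{1+\delta}=\frac V{1+\delta}.\]
Finally put $\lambda_j=\max\{\lambda'_j,1/p_j\}$. Then $\lambda\in\Lambda(p)$, and the second expression for $f$ gives
\[f(\lambda)\ge f(\lambda')-\sum_j\sigma^G_j/p_j\ge f(\lambda')-2k.\]
Hence $c(G)+f(\lambda)\ge(q-k)/(1+\delta)-2k$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:valid}
Let $G\subseteq H$ and $|G|\le q$. The inequality $cx\ge(1-\epsilon/2)q$ is valid for $Q(G,p)$ whenever $p\le\sigma^G\le2p$. It is also valid for $P(G)$.
\end{lemma}
\begin{proof}
We use downward induction on $|G|$. If $|G|=q$, then $cx\ge c(G)\ge q$ on $C_G$. Let $|G|<q$, and write $y=y^G$ and $\sigma=\sigma^G$. The zero coordinates of $y$ are exactly the items of $H\setminus G$.

Consider $Q(G,p)$ first. Take $\lambda$ from Lemma~\ref{lem:dual}, and put $v=v^\lambda$ and $\tau=\lfloor vy-\lambda\sigma\rfloor$. Then $-2kn\le\tau\le n$, so it suffices to check the two parts of $D(G,p,\lambda,\tau)$.

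For the second part, we have
\[(\lambda A-v)y=\lambda b+\lambda\sigma-vy\le\lambda b-\tau,\]
so the formula is false at $y$. For $i\in H\setminus G$ we have $p+a_i\le\sigma^{G+i}\le2(p+a_i)$. So the inequality is valid for $Q(G+i,p+a_i)$ by induction, and Lemma~\ref{lem:subst}(ii) applies.

For the first part, let $x\in C_G$ with $vx\ge\tau$. For $i\in H\setminus G$ we have $c_i>1\ge v_i$, so $c_ix_i\ge v_i(x_i-y_i)$. For $i\in S$ we have
\[c_ix_i\ge\min\{v_i,c_i\}+v_i(x_i-y_i),\]
as one checks at $x_i=0$ and $x_i=1$. Here $\min\{v_i,c_i\}=\min\{\lambda a_i,c_i\}$, because $c_i\le1$. For $i\in G$ we have $x_i=y_i=1$. Summing over all items, and using $v(x-y)\ge\tau-vy\ge-\lambda\sigma-1$, we obtain
\[cx\ge c(G)+\sum_{i\in S}\min\{\lambda a_i,c_i\}-\lambda\sigma-1\ge(1-\delta)q-4k\ge(1-\epsilon/2)q.\]

Now consider $P(G)$. If $A_jy<b_j$ for some $j$, then the formula for $A_jx>b_j$ is false at $y$, and we conclude by induction and Lemma~\ref{lem:subst}(ii). Otherwise $\sigma\ge\vo$, so some $p\in\Pi$ has $p\le\sigma\le2p$, and $P(G)\subseteq Q(G,p)$.
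\end{proof}

Since $(1+\epsilon)(1-\epsilon/2)\ge1$, Lemmas~\ref{lem:contain} and~\ref{lem:valid} prove Theorem~\ref{thm:main}(b) in the 0-1 case.

\subsection{General Upper Bounds}
Writing each variable in binary would make the size depend on the lengths of the numbers. We avoid this by showing that few values of each variable matter. The reason is that small integer combinations of given numbers have few orders of magnitude. This is an observation of Goemans (see~\cite{Rad98}), and Fact~\ref{fact:ft} makes it effective.

\begin{lemma}\label{lem:lists}
One can compute in polynomial time sets $T_i\subseteq\Z\cap[0,d_i]$, each containing 0 and of size $(nk/\epsilon)^{O(1)}$, with the following property. For every feasible integral $x$ there is a feasible $x'\in T_1\times\dots\times T_n$ with $x'\le(1+\epsilon/4)x$.
\end{lemma}
\begin{proof}
Truncating the coordinates of a solution at $\lVert b\rVert_\infty$ preserves feasibility, so we may assume that $d$ is finite. Put $\zeta=\epsilon/8$ and $K=4\lceil1+n/\zeta\rceil$. For each row $j$, apply Fact~\ref{fact:ft}(ii) to
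\[\alpha^j=(b_j,\ A_{j1},\dots,A_{jn},\ A_{j1}d_1,\dots,A_{jn}d_n).\]
Let $z$ be integral with $\lVert z\rVert_1\le K/4$ and $\alpha^jz>0$, and let $l$ be the first index with $v_lz\ne0$. The later terms of the decomposition contribute at most $\frac14\sum_{i\ge l}\mu_i\le\mu_l/2$ in absolute value. Hence $\mu_l/2\le\alpha^jz\le K\mu_l\lVert v_l\rVert_\infty$. We can therefore list a set $\mathcal D_j$ of $(n/\epsilon)^{O(1)}$ powers of two such that every such number $\alpha^jz$ lies in $[D,2D)$ for some $D\in\mathcal D_j$.

Let $T_i$ consist of those of the following numbers that are at most $d_i$: the number $d_i$, the integers in $[0,1/\zeta)$, and
\[\Bigl\lceil\frac{\ell\,\zeta D}{nA_{ji}}\Bigr\rceil\qquad\text{for all $j$ with $A_{ji}>0$, all $D\in\mathcal D_j$, and }\ell=0,\dots,\lceil2n/\zeta\rceil.\]

Let $x$ be feasible. If $x_i<1/\zeta$, put $x'_i=x_i$. Otherwise, if $(1+2\zeta)x_i\ge d_i$, put $x'_i=d_i$. Call the items handled so far \emph{rigid} and the others \emph{loose}. For a loose item, let $x'_i$ be the largest element of $T_i$ that is at most $\lceil(1+\zeta)x_i\rceil$. In all cases $x'_i\le(1+2\zeta)x_i$.

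To check row $j$, let $\rho=b_j-\sum_{i\text{ rigid}}A_{ji}x'_i$. We may assume that $\rho>0$. This number has the form $\alpha^jz$ with $\lVert z\rVert_1\le K/4$, so $D\le\rho<2D$ for some $D\in\mathcal D_j$. Put $\eta=\zeta D/n$. For a loose item with $A_{ji}>0$, take
\[\ell=\min\bigl\{\lfloor(1+\zeta)A_{ji}x_i/\eta\rfloor,\ \lceil2n/\zeta\rceil\bigr\}.\]
Then $\lceil\ell\eta/A_{ji}\rceil\le\lceil(1+\zeta)x_i\rceil\le d_i$, and so
\[A_{ji}x'_i\ge\ell\eta\ge\min\{(1+\zeta)A_{ji}x_i-\eta,\ \rho\}.\]
Also $\sum_{i\text{ loose}}A_{ji}x_i\ge\rho$, because $x$ is feasible and $x'\ge x$ on the rigid items. So in $x'$ either one loose item supplies $\rho$ on its own, or the loose items together supply at least $(1+\zeta)\rho-n\eta\ge\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each $i$ and each two consecutive elements $t<t'$ of $T_i$, create a 0-1 item that stands for $t'-t$ copies of item $i$. This gives a 0-1 covering instance with $(nk/\epsilon)^{O(1)}$ items. Let $\psi$ be the linear map that counts the copies of the original items. It maps feasible solutions to feasible solutions, and every $x'$ from Lemma~\ref{lem:lists} is such an image.

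Let $\LL'$ be our relaxation of the 0-1 instance, with accuracy $\epsilon/2$. Define
\[\LL=\{x\mid0\le x\le d,\ Ax\ge b,\ (1+\epsilon/4)x\ge\psi(z)\text{ for some }z\in\LL'\}.\]
By Lemma~\ref{lem:lists} this is a relaxation, and by Lemma~\ref{lem:contain} it has the stated size. For $x\in\LL$ and $c\ge0$, the guarantee for $\LL'$ with the cost function $z\mapsto c\,\psi(z)$ gives
\[\OPT(c)\le(1+\epsilon/2)\,c\,\psi(z)\le(1+\epsilon/2)(1+\epsilon/4)\,cx\le(1+\epsilon)\,cx.\qedhere\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
A semidefinite relaxation of order $R$ is a set containing all feasible solutions that is a linear image of an affine section of the cone of $R\times R$ positive semidefinite matrices. The \emph{psd rank} of a matrix is the least $R$ for which its entries can be written as $\mathrm{tr}(U_iV_j)$ with positive semidefinite $R\times R$ matrices $U_i,V_j$. For $f\colon\{0,1\}^m\to\R_{\ge0}$, let $\deg_{\rm sos}f$ be the least $D$ such that $f$ is a sum of squares of polynomials of degree at most $D/2$ on $\{0,1\}^m$. We use three known results.

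\begin{fact}[\cite{Yan91,GPT13,BPZ19}]\label{fact:fac}
Consider an extended LP relaxation with $R$ inequalities, or a semidefinite relaxation of order $R$. For any finitely many of its points and valid inequalities, the matrix of slacks has psd rank at most $R+1$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.8]{LRS15}}]\label{fact:lrs}
Let $f\colon\{0,1\}^m\to\R_{\ge0}$ have $\deg_{\rm sos}f=D+2$. There is $C_f>0$ such that for all $N\ge2m$, the matrix with entries $f(\xi\circ\pi)$, indexed by $\xi\in\{0,1\}^N$ and increasing maps $\pi\colon[m]\to[N]$, has psd rank at least $C_f(N/\log N)^{D/4}$.
\end{fact}

\begin{fact}[\cite{Gri01,Sch08}]\label{fact:xor}
Choose $M=128m$ parity equations on $m$ Boolean variables, independently and uniformly, each on three distinct variables. Let $\viol(z)$ count the equations violated by $z$. There is an absolute constant $\alpha>0$ such that, with probability tending to 1 as $m\to\infty$, no function $\viol-\theta$ with $\theta>0$ is a sum of squares of polynomials of degree at most $\alpha m/2$ on $\{0,1\}^m$.
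\end{fact}

With probability tending to 1, this random system has two more properties:
\begin{enumerate}
\item[(X1)] every assignment violates at least $M/4$ equations;
\item[(X2)] every set of at most $m/48$ variables meets at most $M/8$ equations.
\end{enumerate}
Indeed, the expected numbers are $M/2$ and at most $M/16$. By Hoeffding's inequality, a given assignment or set fails with probability at most $e^{-2M/16^2}=e^{-m}$, and there are at most $2^m$ of each.

Put $r=\lfloor k/2\rfloor$, $t=\lfloor1/(10^5\epsilon)\rfloor$ and $m=rt$. If $\epsilon_0$ is small enough, then $m$ is large enough for a system with all three properties to exist. Fix one, and split its variables into $r$ \emph{groups} of size $t$. We spend two knapsack constraints on each group. The gap will be $\Omega(r)$ out of a total value of $O(rt)$.

Let $N=\lfloor(n/M)^{1/3}\rfloor$. There is an item $(C,\pi_C)$ for each equation $C$ and each map $\pi_C$ from its three variables to $[N]$. We call $\pi_C(v)$ a \emph{pointer} for $v$. We pad to $n$ items with items of zero weight and cost. Each map $\pi\colon[m]\to[N]$ defines a 0-1 vector $x^\pi$, which selects $(C,\pi|_C)$ for every $C$.

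Let $M_\ell$ be the number of equations meeting group $\ell$, and let $\chi_\ell$ be the indicator vector of the items of these equations. Call group $\ell$ \emph{consistent} for a 0-1 vector $x$ if
\begin{align*}
\sum_{\pi_C}x_{C,\pi_C}&=1&&\text{for each $C$ meeting the group, and}\\
\sum_{\pi_C}\pi_C(v)\,x_{C,\pi_C}&=\sum_{\pi_{C'}}\pi_{C'}(v)\,x_{C',\pi_{C'}}&&\text{for each $v$ in the group and all $C,C'$ containing $v$.}
\end{align*}
Multiply these equations by distinct powers of a large integer and add them. We get one integral equation $h_\ell x=\kappa_\ell$ that is equivalent to consistency on 0-1 vectors. The support of $h_\ell$ lies in that of $\chi_\ell$. With $K>\lVert h_\ell\rVert_\infty$, the packing instance has the constraints
\[(K\chi_\ell+h_\ell)x\le KM_\ell+\kappa_\ell,\qquad(K\chi_\ell-h_\ell)x\le KM_\ell-\kappa_\ell\qquad(\ell=1,\dots,r).\]
The covering instance has the reverse inequalities. If $k$ is odd, we repeat one constraint. All coefficients are non-negative. Every $x^\pi$ satisfies all constraints with equality, so the right-hand sides are non-negative too.

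Let $W=\sum_\ell M_\ell\le3M=384rt$. For $\xi\in\{0,1\}^N$, let $\nu^\xi$ be the indicator vector of the items $(C,\pi_C)$ such that $\xi\circ\pi_C$ violates $C$. Define
\[c^\xi=\sum_\ell\chi_\ell-\nu^\xi\quad\text{for packing},\qquad c^\xi=\sum_\ell\chi_\ell+\nu^\xi\quad\text{for covering}.\]
Both vectors are non-negative, since every equation meets some group.

\begin{lemma}\label{lem:gap}
For every $\xi$, we have $\OPT(c^\xi)\le W-r/48$ for packing and $\OPT(c^\xi)\ge W+r/48$ for covering.
\end{lemma}
\begin{proof}
Let $x$ be feasible. Adding the two constraints of group $\ell$ gives $\chi_\ell x\le M_\ell$ for packing and $\chi_\ell x\ge M_\ell$ for covering. If equality holds, then $h_\ell x=\kappa_\ell$ and the group is consistent. Let $B$ be the number of inconsistent groups. Then $W-c^\xi x$ for packing, and $c^\xi x-W$ for covering, are at least $B+\nu^\xi x$.

We are done if $B\ge r/48$. Otherwise the inconsistent groups contain at most $m/48$ variables. For each variable $v$ of a consistent group that occurs in some equation, the selected items agree on one pointer $\pi(v)$. Assign $\xi_{\pi(v)}$ to $v$, and assign the other variables arbitrarily. By (X1) and (X2), at least $M/8$ violated equations meet only consistent groups. Each of them has a selected item that is counted by $\nu^\xi$. So $\nu^\xi x\ge M/8\ge r/48$.
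\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the choice of $t$ we have $\epsilon W\le r/192$, and we may assume that $\epsilon\le1/2$. Hence
\[\frac{W-r/48}{1-\epsilon}\le W-\frac r{96},\qquad\frac{W+r/48}{1+\epsilon}\ge W+\frac r{96}.\]
Consider a relaxation with the stated guarantee, with $R$ inequalities or of order $R$. By Lemma~\ref{lem:gap}, for every $\xi$ it satisfies $c^\xi x\le W-r/96$ in the packing case, and $c^\xi x\ge W+r/96$ in the covering case. In both cases the slack at $x^\pi$ is $f(\xi\circ\pi)$, where $f=\viol-r/96$.

The function $f$ is non-negative by (X1), and $\deg_{\rm sos}f>\alpha m$ by Fact~\ref{fact:xor}. Facts~\ref{fact:fac} and~\ref{fact:lrs} give
\[R+1\ge C_f\,(N/\log N)^{(\alpha m-2)/4}.\]
Here $f$ and $M$ do not depend on $n$, while $N=\lfloor(n/M)^{1/3}\rfloor$ and $m\ge k/(6\cdot10^5\epsilon)$. For small $\epsilon_0$ we have $\alpha m\ge4$. So $R\ge n^{\alpha m/25}$ for all large $n$, which proves the theorem.
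\end{proof}

\section{Discussion}
For each fixed $k\ge2$ and each small fixed $\epsilon$, the smallest cost-independent relaxations have worst-case size $n^{\Theta(k/\epsilon)}$. This holds for packing and covering alike, and semidefinite constraints do not change it. No such lower bound is possible for an LP that may depend arbitrarily on $c$, since one added inequality can then state the optimal value.

We have not determined the constant in the exponent. For packing, the leading term $k/\epsilon$ equals the number of items guessed by the cost-dependent LP of~\cite{Pri10}. For covering, the constant is inherited from sorting networks and is very large, and the constant in Theorem~\ref{thm:lower} is very small. The covering LP is not meant for computation.

The packing bound is $n^{O(k/\epsilon)}$ even when $k$ and $1/\epsilon$ grow with $n$. The covering bound carries the extra factor $(2k/\epsilon)^{O(k^2/\epsilon)}$, which comes from enumerating $\Lambda(p)$ in every round. We do not know whether this factor can be removed.

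\end{document}
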